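# Quota-Sensitive Coresets for Fair Max-Min Diversification in $\mathbb R^d$, with Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fair max-min diversification (FairDiv) asks for $k$ far-apart points, $k_j$ of them from each of $m$ colors. The known coresets, streaming algorithms and range-query structures keep $\Theta(k)$ points of every color, even a color with quota 1, and so pay $mk$. We ask how much of this is necessary when quotas need to hold only approximately and in expectation, as in the algorithms of Kurkure et al.

For a constant violation, $mk$ can be replaced by $Q=\sum_{i,j}\min(k_i,k_j)$, which equals $mk$ times one minus the Gini coefficient of the quotas. We give an explicit bound for every quota vector and every fairness level, and attain it with diversity ratio arbitrarily close to $1/2$. We also prove matching unconditional lower bounds for all streaming algorithms that support deletions and for all range-query structures that index the colors separately. They hold on the line and for any diversity ratio. The bounds agree up to polylogarithmic factors and a constant factor in the violation.

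## 1 Introduction

Max-min diversification selects a subset of a dataset whose closest pair is as far apart as possible. In the fair version, every item has a color and every color has a quota. Large instances are solved on a summary of the data. Kurkure et al. [14] showed that in $\mathbb R^d$ it suffices to cluster each color separately with $\Theta(k)$ centers, using any constant-factor clustering algorithm. From this they derived a streaming algorithm and a range-query structure.

A budget of $\Theta(k)$ per color protects exact quotas, since the other colors may block $k-1$ of a color's locations. However, the algorithms of [14] meet the quotas only approximately and in expectation. We ask how many points of each color this weaker guarantee requires, and whether a different kind of summary could do better.

**Example 1.** A map should show one place from each of $m-1$ rare categories and $k-m+1$ places from one common category. The known summaries keep $\Theta(mk)$ points. If the common category may lose $O(m)$ places, the rare categories only have to avoid each other, and $O(k+m^2)$ points suffice. We will see that this saving disappears abruptly when the tolerated loss falls below a constant fraction of $m$.

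**Problem Definition.** Let $P$ be a set of $n$ points in $\mathbb R^d$, with $d$ constant, and let $P(c_j)$ be its points of color $c_j$. We number the colors so that $1\le k_1\le\dots\le k_m$, and assume $k=\sum_jk_j\ge2$ and $|P(c_j)|\ge k_j$. Let $\operatorname{div}(S)$ be the smallest pairwise distance in $S$, or $\infty$ if $|S|\le 1$. Let $\gamma^*$ be the largest diversity of a set with $k_j$ points of each color $c_j$.

**Definition 1.** Fix $\beta\ge1$. An output $S$ is *valid* if $S\subseteq P$ and $\operatorname{div}(S)\ge\gamma^*/\beta$. An algorithm is *$\rho$-fair with ratio $1/\beta$* if, on every input,
$$\mathbb E\big[\,|S(c_j)|\cdot\mathbf 1[S\text{ is valid}]\,\big]\ge\rho k_j\qquad\text{for all }j .$$

**Definition 2.** In an *insertion-only stream*, the quotas are fixed in advance and the points arrive one at a time. In a *dynamic stream*, points of $\{1,\dots,\Delta\}^d$ are inserted and deleted, and $P$ is the set that remains.

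**Definition 3.** In the *range-query setting*, $P$ is preprocessed. A query consists of a rectangle $R$ and quotas, and asks for a solution on $P\cap R$.

A structure is *separable* if it has one memory per color, and the $j$-th memory depends only on $P(c_j)$ and shared random bits. Each memory has at most $2^w$ cells of $w\ge\log k$ bits. A query may probe the memories adaptively. Its *cost* is the number of probes plus the number of reported points.

The structure of [14] is separable.

### 1.1 Contributions

Let $\sigma_j=k_1+\dots+k_j$. For $\varepsilon\in(0,1]$ define
$$K_j(\varepsilon)=\max\{\sigma_i:\varepsilon\sigma_i\le\sigma_j\},\qquad W(\varepsilon)=\sum_jK_j(\varepsilon),\qquad Q=\sum_{i,j}\min(k_i,k_j).$$
Then $W(1)=(Q+k)/2$, so $Q/2\le W(\varepsilon)\le\min(mk,Q/\varepsilon)$. Also $W(\varepsilon)=mk$ for $\varepsilon\le1/k$. For a constant $c\le4$, let
$$M_c(\rho)=\begin{cases}\rho k+\rho^2Q,&1/k\le\rho<3/4,\\ W\big(c(1-\rho)\big),&3/4\le\rho<1.\end{cases}$$
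Our upper bounds use a small constant $c=c(d)$, and our lower bounds use $c=4$.

| Setting | Previous [14] | New upper bound | New lower bound |
|---|---|---|---|
| Insertion-only stream | $O(mk)$ points | $O(M_c)$ points | $\Omega(mk\log k)$ bits if $\rho\ge1-\frac1{2k}$ |
| Dynamic stream | not considered | $\tilde O(M_c)$ bits | $\Omega(M_4)$ bits |
| Range query | $\tilde O(mk^2)$ time | $\tilde O(M_c)$ cost; $\tilde O(Q)$ time for constant $\rho$ | $\tilde\Omega(M_4)$ cost, if separable |

*Table 1. All upper bounds have ratio $\frac1{2(1+\delta)}$ for any constant $\delta>0$. The notation $\tilde O,\tilde\Omega$ hides polylogarithmic factors, including the word size.*

In Section 3 we show that color $c_j$ needs only $O(K_j(c\varepsilon))$ centers for fairness level $1-\varepsilon$. For constant $\varepsilon$ the total is $O(Q)$. Note that $Q=mk(1-\mathrm{Gini})$, where $\mathrm{Gini}=\sum_{i,j}|k_i-k_j|/(2mk)$. If the $r$-th largest quota is proportional to $r^{-a}$, then $Q=\Theta(km^{2-a})$ for $1<a<2$, and $Q=\Theta(k)$ for $a>2$.

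In Section 4 we apply the coreset to streams and range queries. For insertions, the memory remains independent of the spread of the points.

In Section 5 we prove the lower bounds. With deletions, no sketch beats our color-by-color summary. For separable structures, neither adaptivity nor extra space helps. The bounds also reveal sharp thresholds. In Example 1, $W(\varepsilon)$ falls from at least $mk/2$ to at most $m^2+k$ as $\varepsilon$ grows from $m/(2k)$ to $m/k$.

We do not prove matching lower bounds for non-separable range structures, or for unrestricted insertion-only algorithms with $\rho<1-\frac1{2k}$.

## 2 Preliminaries

**Known techniques for FairDiv.** Addanki et al. [2] bound the fractional mass in every ball of radius $\gamma/2$ by one, and round by keeping each point that comes first in its ball in a weighted random order. The coreset arguments of [2, 14] rest on a dichotomy: a color is either finely covered by its centers or has many far-apart centers. We use both ideas.

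**Algorithmic tools.** We use the following published results.

- **Clustering.** A constant-factor approximation for $k'$-center, with centers among the input points, can be maintained under insertions with $O(k')$ stored points [8]. A structure of size $\tilde O(n)$, built in $\tilde O(n)$ time, returns such a solution for $P\cap R$ in $\tilde O(k')$ time, given $R$ and $k'$ [1, 20].
- **Candidate distances.** For $N$ points and constant $\delta$, one can list $O(N)$ numbers in $\tilde O(N)$ time so that every pairwise distance $D$ has a listed number in $[(1-\delta)D,D]$ [6].
- **Packing and covering.** Given a mixed packing and covering system with $N$ nonzeros, in $\tilde O(N/\varepsilon^2)$ time one can either correctly report infeasibility or find $x\ge0$ that meets the covering constraints and meets the packing constraints within a factor $1+\varepsilon$ [24].
- **Sampling.** Under insertions and deletions, an $\ell_0$-sampler returns an element of the current set, if there is one, with failure probability $\eta$. Its space is polylogarithmic in the universe size and $1/\eta$ [13].

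**Lower-bound tools.** Suppose Alice and Bob hold $\ell$-element subsets of $[4\ell-1]$ that share at most one element. Deciding whether they intersect, with public coins and error $1/3$, takes $\Omega(\ell)$ bits [22]. We also need two standard facts about information. Logarithms are binary.

**Lemma 2.1.**

(a) If $a_1,\dots,a_r,D$ are independent and $\Pi$ has $\mathsf{mem}$ bits, then $\sum_iI(a_i;\Pi\mid D)\le\mathsf{mem}$.

(b) Let $a$ be uniform on $[L]$ and independent of $D$. If $a$ can be guessed with probability $p$ from $\Pi$, $D$ and fresh random bits, then $I(a;\Pi\mid D)\ge\frac p2\log L-2/\sqrt L$.

*Proof.* (a) Independence gives $I(a_i;\Pi\mid D)\le I(a_i;\Pi\mid D,a_1,\dots,a_{i-1})$. Now apply the chain rule.

(b) Let $g$ be the guess and $F=\frac12\log L\cdot\mathbf 1[g=a]$. Under the product of the marginals of $a$ and $g$, we have $\mathbb E\,2^F\le1+L^{-1/2}$. The Donsker–Varadhan inequality therefore gives $\mathbb EF\le I(a;g)+\log(1+L^{-1/2})$. Finally, $I(a;g)\le I(a;\Pi,D)=I(a;\Pi\mid D)$. ∎

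## 3 Coreset

Throughout this section, $\delta\in(0,1/4)$ is a constant.

**Definition 4.** A set $G_j\subseteq P(c_j)$ is a *$(b,\delta)$-summary* if, for every $\gamma>0$, at least one of the following holds:

1. every point of $P(c_j)$ is within distance $\delta\gamma$ of $G_j$;
2. $G_j$ contains $b$ points with pairwise distances at least $4\gamma$.

The next lemma is a variant of arguments in [7, 14].

**Lemma 3.1.** Every constant-factor approximate $k'$-center solution of $P(c_j)$, for a suitable $k'=O(\delta^{-d}b)$, is a $(b,\delta)$-summary.

*Proof.* Let $a$ be the approximation factor, and let $\mu$ be the optimal $b$-center radius. Cover the $b$ optimal balls by $k'=O((a/\delta)^db)$ cells of diameter $\delta\mu/(6a)$. One point from each nonempty cell is a feasible $k'$-center solution. Hence every point is within $\delta\mu/6$ of the approximate solution $G_j$.

If $\mu\le6\gamma$, condition 1 holds. Otherwise, farthest-point traversal finds $b$ points with pairwise distances at least $\mu$. Their nearest centers are at pairwise distances at least $\mu(1-\delta/3)>4\gamma$. ∎

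### 3.1 Fairness close to one

**High-level idea.** Colors satisfying condition 1 can imitate the optimum. The other colors have a list of far-apart points, but the list may be too short to avoid everything the imitators use. There are two ways to limit the damage. A color with a long list can choose at random, so that it rarely hits any fixed point. A color with a short list can avoid all small colors and damage only very large ones. The definition of $K_j(\varepsilon)$ ensures that one of these is always possible.

**Lemma 3.2.** Let $\varepsilon\in(0,1]$, let $G_j$ be a $(6K_j(\varepsilon),\delta)$-summary for every $j$, and let $G=\bigcup_jG_j$. There is a random set $S\subseteq G$ such that $\operatorname{div}(S)\ge(1-2\delta)\gamma^*$ always, and
$$\mathbb E|S(c_j)|\ge(1-3\cdot5^d\varepsilon)k_j\qquad\text{for all }j.$$

*Proof.* Write $\gamma=\gamma^*$, $K_j=K_j(\varepsilon)$ and $T=\lceil1/\varepsilon\rceil\le2/\varepsilon$. Note that $K_j\ge\sigma_j$ and that $K_j$ is nondecreasing in $j$.

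Call a color *covered* if condition 1 holds for $\gamma$. Take an optimal solution, keep its points of covered colors, and move each to the nearest point of its summary. The resulting set $S_0$ has diversity at least $(1-2\delta)\gamma>\gamma/2$.

Every uncovered color $c_j$ has a list $F_j\subseteq G_j$ of $6K_j$ points with pairwise distances at least $4\gamma$. It has *type A* if $K_j\ge\sigma_j/(2\varepsilon)$, and *type B* otherwise. For a type B color $c_j$,
$$\varepsilon\sigma_i>\sigma_j\quad\Longrightarrow\quad \sigma_j<2\varepsilon k_i.\tag{1}$$
Indeed, the first such $i$ has $k_i=\sigma_i-K_j>\sigma_j/(2\varepsilon)$, and later quotas are no smaller.

*Selection.* Process the uncovered colors in increasing order of $j$. Select $Tk_j$ points of $F_j$ for type A, and $k_j$ points for type B. Each new point must be at distance at least $2\gamma$ from all points selected earlier. For type B, it must also be at distance at least $2\gamma$ from all points of $S_0$ whose color $c_i$ satisfies $\varepsilon\sigma_i\le\sigma_j$. There are at most $K_j$ such points.

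We check that the list does not run out. Each point to be avoided excludes at most one member of $F_j$. Let $j'\le j$ be the last type A color so far, with $\sigma_{j'}=K_{j'}=0$ if there is none. The number of points required by all colors up to and including $c_j$ is at most
$$\sigma_j+T\sigma_{j'}\le K_j+4K_{j'}\le5K_j .$$
Together with the at most $K_j$ points of $S_0$, this fits in a list of length $6K_j$.

*The random set.* Split the selection of each type A color into $T$ parts of size $k_j$, and choose $t\in[T]$ uniformly. Let $N$ consist of the $t$-th parts and all type B selections. Let $S$ be $N$ together with the points of $S_0$ at distance at least $\gamma$ from $N$. The diversity bound holds, and every uncovered color receives exactly $k_j$ points.

Now consider a covered color $c_i$. Selected points are pairwise at least $2\gamma$ apart, so a point of $S_0$ is closer than $\gamma$ to at most one of them. It is therefore removed by a type A point with probability at most $1/T\le\varepsilon$.

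A type B color $c_j$ can remove points of color $c_i$ only if $\varepsilon\sigma_i>\sigma_j$. Applying (1) to the largest such $j$ shows that these colors together select fewer than $2\varepsilon k_i$ points. By a volume argument, each of these points removes at most $5^d$ points of $S_0$. The expected loss of $c_i$ is thus at most $(1+2\cdot5^d)\varepsilon k_i$. ∎

**Remark.** A version of the lemma holds in every metric space. Let $G_j$ be the first $6K_j$ points of a farthest-point traversal, take $\gamma=\gamma^*/10$, and call a color covered if its covering radius is below $4\gamma$. Then $\operatorname{div}(S_0)>2\gamma$, so each selected point removes at most one point of $S_0$. The same proof gives diversity $\gamma^*/10$ and fairness level $1-3\varepsilon$.

**Solving on the coreset.** Lemma 3.2 uses the unknown optimum. To compute a solution, we apply the LP and rounding of [2] on a grid.

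**Lemma 3.3.** Let $\varepsilon\le1/4$. Suppose some random subset of $G$ always has diversity at least $\gamma_0$ and contains at least $(1-\varepsilon)k_j$ points of each color in expectation. Then in $\tilde O(|G|/\varepsilon^2)$ time we can compute a random $S\subseteq G$ with
$$\operatorname{div}(S)\ge(\tfrac12-2\delta)(1-\delta)\gamma_0\qquad\text{and}\qquad\mathbb E|S(c_j)|\ge(1-2\varepsilon)k_j .$$

*Proof.* Since $(1-\varepsilon)k>1$, the given random subset sometimes has at least two points. We may therefore increase $\gamma_0$ to a pairwise distance of $G$.

For a guess $\gamma$, use a grid whose cells have diameter $\delta\gamma$. Two cells are *neighbors* if their distance is less than $(\frac12-2\delta)\gamma$. Let $\mathcal N(p)$ be the set of points of $G$ in cells neighboring the cell of $p$, including that cell itself. Its diameter is less than $\gamma$. Consider the system
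$$x\ge0,\qquad \sum_{q\in\mathcal N(p)}x_q\le1\quad(p\in G),\qquad\sum_{q\in G(c_j)}x_q\ge(1-\varepsilon)k_j\quad(j\in[m]).$$
It needs one packing constraint per nonempty cell, so it has $O(|G|)$ nonzeros. For $\gamma\le\gamma_0$, the inclusion probabilities of the given random subset are a feasible solution.

Run the solver of [24] in a binary search over the candidate distances. The search finds an accepted value whose successor is rejected or does not exist. No value at most $\gamma_0$ is rejected, so the value found satisfies $\gamma\ge(1-\delta)\gamma_0$.

Give each point $p$ with $x_p>0$ an independent exponential clock of rate $x_p$. Keep $p$ if its clock is the first in $\mathcal N(p)$. This happens with probability at least $x_p/(1+\varepsilon)$. Two kept points never lie in neighboring cells. ∎

### 3.2 Low fairness

For small $\rho$, we solve a random instance with smaller quotas. Lowering quotas cannot decrease $\gamma^*$.

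**Lemma 3.4.** For $1/k\le\rho\le3/8$, there are random integer quotas $0\le k'_j\le k_j$ with $\mathbb Ek'_j\ge\frac43\rho k_j$ that always satisfy
$$\sum_{i,j}\min(k_i',k_j')=O(\rho k+\rho^2Q).$$

*Proof.* Let $\alpha=\lfloor3/(8\rho)\rfloor$, and call $c_j$ *heavy* if $k_j>k/\alpha$. Perform one of the following steps, each with probability $1/2$. All unspecified quotas are zero.

- Choose a color $c_j$ with probability $k_j/k$. If it is heavy, set $k_j'=\lceil k/\alpha\rceil$.
- Choose a uniform residue modulo $\alpha$. Set $k_j'=k_j$ for every non-heavy color whose index has that residue.

Every color has $\mathbb Ek_j'\ge k_j/(2\alpha)\ge\frac43\rho k_j$. After the first step, the sum in the lemma is at most $\lceil k/\alpha\rceil$.

For the second step, let $r_t=|\{j:k_j\ge t\}|$, so that $Q=\sum_{t\ge1}r_t^2$. The non-heavy colors with quota at least $t$ have consecutive indices. Hence the sum is at most
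$$\sum_{t\le k/\alpha}(r_t/\alpha+1)^2\le2Q/\alpha^2+2k/\alpha .\qquad∎$$

We can now state the coreset theorem.

**Theorem 3.5.** Let $\rho\in[1/k,1)$ and $\varepsilon=\min(1-\rho,1/4)$. Fix a constant $\delta>0$ and let $c=1/(12\cdot5^d)$. There are a constant $\delta'>0$ and budgets $b_1,\dots,b_m$, computed from the quotas and possibly at random, such that:

- $\sum_jb_j=O(M_c(\rho))$;
- from any $(b_j,\delta')$-summaries with union $G$, a $\rho$-fair solution with ratio $\frac1{2(1+\delta)}$ can be computed in $\tilde O(|G|/\varepsilon^2)$ time.

The guarantee remains true if, for any choice of budgets, the summaries are incorrect with probability at most $\varepsilon/2$.

*Proof.* For $\rho\ge3/4$, take $b_j=6K_j(c\varepsilon)$. Lemma 3.2 gives fairness level $1-\varepsilon/4$, Lemma 3.3 lowers it to $1-\varepsilon/2$, and incorrect summaries lower it to at least $1-\varepsilon$. The diversity ratio tends to $1/2$ as $\delta'\to0$.

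At level $3/4$ the total budget is $6W(c/4)=O(Q)$. This also handles $3/8<\rho<3/4$. For $\rho\le3/8$, run the $3/4$-fair algorithm on the quotas of Lemma 3.4. If these sum to one, output any point of the relevant summary. ∎

## 4 Extensions

In this section $\rho,\varepsilon,\delta$ and $c$ are as in Theorem 3.5. All algorithms are $\rho$-fair with ratio $\frac1{2(1+\delta)}$. Colors with budget zero are ignored.

### 4.1 Streaming setting

**Insertions.** Run the algorithm of [8] on each color with $O(b_j)$ centers, and apply Lemma 3.1.

**Theorem 4.1.** In an insertion-only stream, it suffices to store $O(M_c(\rho))$ points, independently of the spread. Post-processing takes $\tilde O(M_c(\rho)/\varepsilon^2)$ time.

**Deletions.** We sample nonempty grid cells, as is usual in dynamic geometric streams. Assume that $\Delta$ is a power of two. Fix a color $c_j$, and let $b=\Theta(\delta'^{-d}b_j)$ be a sufficiently large power of two.

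For each cell side $g\in\{1,2,4,\dots,\Delta\}$ and each $e\in\{0,\dots,d\log\Delta\}$, hash the cells pairwise independently into $16b\cdot2^e$ buckets. For each of the first $16b$ buckets, maintain an $\ell_0$-sampler of the points of color $c_j$ that fall in it. Repeat the construction $O(\log(k\Delta/\varepsilon))$ times. Let $G_j$ contain all returned points.

**Correctness.** Fix $g$, and let $\nu$ be the number of nonempty cells.

- If $\nu\le8b$, then for $e=0$ each nonempty cell is alone in its bucket with probability at least $1/2$.
- Otherwise, choose $e$ with $4b2^e<\nu\le8b2^e$. The number of nonempty cells that are alone in a maintained bucket has expectation at least $\nu2^{-e}/2>2b$, and is at most $16b$. It is therefore at least $b$ with probability at least $1/15$.

After the repetitions, the following holds for all colors and all $g$, with probability at least $1-\varepsilon/2$: the set $G_j$ meets either every nonempty cell or at least $b$ of them.

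Given $\gamma$, take the largest available $g$ with $g\sqrt d\le\delta'\gamma$, or $g=1$ if there is none. If $G_j$ meets every nonempty cell, condition 1 of Definition 4 holds. Otherwise $g<\Delta$, so $g\ge\delta'\gamma/(2\sqrt d)$. A ball of radius $4\gamma$ then meets $O(\delta'^{-d})$ cells, and greedy selection from the $b$ represented cells gives condition 2.

**Theorem 4.2.** In a dynamic stream, $M_c(\rho)\operatorname{polylog}(k\Delta/\varepsilon)$ bits suffice.

### 4.2 Range-query setting

Build the structure of [1, 20] on each color. At query time, compute the budgets and request $O(b_j)$ centers from the $j$-th structure.

**Theorem 4.3.** A separable structure of size $\tilde O(n)$, built in $\tilde O(n)$ time, answers a query with cost $\tilde O(M_c(\rho))$ and in time $\tilde O(m+M_c(\rho)/\varepsilon^2)$. The quotas and $\rho$ may be supplied with the query. For constant $\rho<1$, the time is $\tilde O(Q)$.

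## 5 Lower bounds

Fix the quotas, a ratio $1/\beta$ and a level $\rho\in[1/k,1)$.

**High-level idea.** We give many colors points in a common congested region, and hide a few *special* points of each color elsewhere. Fairness forces the algorithm to report some special points. Finding a color's special points costs as much as recording its points in the congested region. We choose the colors and the size of the region so that the total cost is essentially $M_4(\rho)$.

### 5.1 Hard instances

**Sites.** Let $L=(2k)^6$ and $\Lambda=\lceil\beta+1\rceil mL$. There are $4k$ *sites* on the line. A point of color $c_j$ at site $u$, with *label* $a\in[L]$, has coordinate
$$u\Lambda+(j-1)L+a .$$
All coordinates are at most $\beta k^{O(1)}$. Points at the same site are less than $mL$ apart, and points at different sites are more than $\beta mL$ apart. Thus, if the quotas can be met at distinct sites, every valid output has at most one point per site.

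We reserve $k_j$ *private* sites for each color $c_j$. The other $3k$ sites form a set $U$. We identify colors with their indices and write $k(X)=\sum_{j\in X}k_j$, and likewise $s(X)$.

**Templates and layouts.** A *template* consists of:

- disjoint sets of colors $H$ (*holders*) and $B$ (*blockers*);
- an integer $y$ with $k(B)\le y\le k$;
- integers $1\le s_j\le k_j$ for $j\in H$.

A *layout* consists of a set $X\subseteq H$, a set $Y\subseteq U$ of size $y$, and disjoint sets $Z_j\subseteq U\setminus Y$ of size $s_j$ for $j\in X$. In a *random layout*, $X$ is a uniform subset of $H$, and the sets of sites are uniform given $X$.

A point set *conforms* to a layout if the following hold.

- Each color $j\in X$ has one point at every site of $Z_j$ and at its first $k_j-s_j$ private sites. Any other points of this color are at sites of $Y$.
- Each blocker has one point at every site of $Y$, and no others.
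- Every remaining color has a point at each of its private sites, and may have other points.

The quotas can then be met at distinct sites, with the blockers sharing $Y$.

Let $f_j$ be the number of reported points of color $j$ at sites of $Z_j$, or zero if the output is invalid. A valid output has at most $y+k(X)-s(X)+\sum_{j\in X}f_j$ points with colors in $X\cup B$. Hence, on every conforming input, a $\rho$-fair algorithm satisfies
$$\sum_{j\in X}\mathbb Ef_j\ \ge\ \rho\big(k(B)+k(X)\big)-y-k(X)+s(X).\tag{2}$$

Given any way of generating a conforming input from a random layout, define
$$p_j=\mathbb E[f_j\mid j\in X]/s_j\qquad(j\in H).$$
The left side of (2) has average $\frac12\sum_{j\in H}s_jp_j$.

**Lemma 5.1.** There is a template, depending only on the quotas and $\rho$, for which every $\rho$-fair algorithm satisfies
$$(y+1)\sum_{j\in H}p_j=\begin{cases}\Omega(\rho^2Q/\log k),&\rho<3/4,\\ \Omega\big(W(4(1-\rho))/\log k\big),&\rho\ge3/4.\end{cases}$$

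*Proof.* Let $m_t$ be the number of quotas in $[2^t,2^{t+1})$, and let $\Psi=\max_tm_t^22^t$. We describe two templates and then show that one of them suffices.

*First template.* Let $H$ be the class of colors attaining $\Psi$, with parameter $t$. Take $B=\emptyset$, $s_j=k_j$ and $y=\lfloor\rho k(H)/4\rfloor$. Averaging (2) gives
$$\sum_{j\in H}k_jp_j\ge\rho k(H)-2y\ge\rho k(H)/2 .$$
Since $k_j<2^{t+1}$ and $k(H)\ge m_t2^t$, we get $\sum_jp_j\ge\rho m_t/4$ and $y+1\ge\rho m_t2^t/4$. Therefore
$$(y+1)\sum_jp_j\ge\rho^2\Psi/16.\tag{3}$$

*Second template.* Suppose $\rho=1-\varepsilon$ with $\varepsilon\le1/4$. Fix an index $i$, let $h\le i$ be the first index with $\sigma_h\ge4\varepsilon\sigma_i$, and set $\lambda=k_h$. Take
$$B=\{i,i-2,\dots\},\qquad H=\{i-1,i-3,\dots\},\qquad y=k(B),\qquad s_j=\min(k_j,\lambda).$$
The quotas are sorted, so $y\ge\sigma_i/2$.

The numbers $\min(k_j,\lambda)$ for $j\le i$ are nondecreasing, end with $\lambda$, and sum to $\sigma_h+(i-h)\lambda$. It follows that
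$$s(H)\ge\tfrac12\big(\sigma_h+(i-h-1)\lambda\big).$$
The right side of (2) is now at least $s(X)-\varepsilon\sigma_i$. Averaging gives
$$\lambda\sum_jp_j\ge\sum_js_jp_j\ge s(H)-2\varepsilon\sigma_i\ge\tfrac12(i-h-1)\lambda .$$
Consequently, when $i-h-1>0$,
$$(y+1)\sum_jp_j\ge\sigma_i(i-h-1)/4.\tag{4}$$

*Comparison with $W$.* Let $i$ be any index, with $k_i\in[2^t,2^{t+1})$. Using $m_u\le\sqrt{\Psi/2^u}$ and summing two geometric series,
$$\sigma_i(m-i+1)\le\Big(\sum_{u\le t}m_u2^{u+1}\Big)\Big(\sum_{u\ge t}m_u\Big)\le24\Psi.\tag{5}$$

For $\eta\in(0,1]$, group the numbers $K_j(\eta)$ into at most $1+\log k$ dyadic ranges. Take the range with the largest sum, and let $\sigma_i$ be the smallest number in it. Let $h$ be the first index with $\sigma_h\ge\eta\sigma_i$. Every color $j$ in this range has $j\ge h$ and $K_j(\eta)<2\sigma_i$. By (5),
$$\frac{W(\eta)}{2(1+\log k)}\le\sigma_i(m-h+1)\le\sigma_i(i-h-1)+48\Psi.\tag{6}$$

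For $\eta=1$ we have $h=i$, so $Q\le2W(1)=O(\Psi\log k)$. Together with (3), this proves the first case.

For the second case, take $\eta=4(1-\rho)$. If $\sigma_i(i-h-1)\ge\Psi$, use the second template and (4). Otherwise use the first template and (3). In both cases, (6) gives the claim. ∎

### 5.2 Streaming setting

The reduction adapts the deletion technique of Dark and Konrad [9]. We allow the algorithm a free read-only random string. This string is included in all conditioning below.

**The stream.** Take the template of Lemma 5.1. For every $j\in H$ and $u\in U$, Alice inserts a point of color $j$ at site $u$, with an independent uniform label $a_{j,u}$. Let $\Pi$ be the resulting memory state, of $\mathsf{mem}$ bits.

Bob draws a random layout. For each $j\in X$, he deletes the points of color $j$ outside $Y\cup Z_j$. He then inserts the required blocker and private points, with label 1. The final set conforms to the layout.

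**Recovering a label.** For $X'\subseteq H$ and $Y'\subseteq U$, let $D(X',Y')$ consist of the labels $a_{j,u}$ with $j\in X'$ or $u\notin Y'$.

Fix $j\in H$, condition on $j\in X$, and choose $z\in Z_j$ uniformly. Put $X'=X\setminus\{j\}$ and $Y'=Y\cup\{z\}$. Then $X'$ is a uniform subset of $H\setminus\{j\}$, the set $Y'$ is a uniform $(y+1)$-subset of $U$, and $z$ is uniform in $Y'$.

All labels that Bob needs for his deletions belong to $D(X',Y')$, but $a_{j,z}$ does not. Given $X',Y',z$, he can draw the rest of the layout and finish the run using only $\Pi$ and $D(X',Y')$. With probability at least $p_j$, the output is valid and contains the point of color $j$ at $z$, which reveals its label. By Lemma 2.1(b),
$$I_j:=\mathbb E_{X',Y',z}\,I\big(a_{j,z};\Pi\mid D(X',Y')\big)\ge\frac{p_j}2\log L-\frac2{\sqrt L}.$$

**Summing the information.** For fixed $X',Y'$, Lemma 2.1(a) gives
$$\sum_{j\in H\setminus X'}\ \sum_{z\in Y'}I\big(a_{j,z};\Pi\mid D(X',Y')\big)\le\mathsf{mem}.$$
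Average this over a uniform $X'\subseteq H$ and a uniform $(y+1)$-set $Y'$. Each $j$ lies outside $X'$ with probability $1/2$, so
$$\mathsf{mem}\ge\frac{y+1}2\sum_{j\in H}I_j\ge\frac{\log L}4\,(y+1)\sum_{j\in H}p_j-1.\tag{7}$$
The factor $\log L$ cancels the logarithm lost in Lemma 5.1.

To obtain the term $\rho k$, consider instead a stream with one randomly labeled point at every private site. Valid outputs reveal at least $\rho k$ labels in expectation. Lemma 2.1 gives $\mathsf{mem}\ge\frac{\rho k}2\log L-1\ge5\rho k\ge5$. This also absorbs the additive term in (7), and proves the following theorem.

**Theorem 5.2.** For every quota vector, every $\beta\ge1$ and every $\rho\in[1/k,1)$, a $\rho$-fair algorithm with ratio $1/\beta$ for dynamic streams uses $\Omega(M_4(\rho))$ bits. This holds for $d=1$ and $\Delta=\beta k^{O(1)}$.

When the quotas are almost exact, one special point suffices and no deletions are needed.

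**Proposition 5.3.** If $m\ge2$ and $\rho\ge1-\frac1{2k}$, every $\rho$-fair insertion-only algorithm, with any ratio $1/\beta$, uses $\Omega(mk\log k)$ bits.

*Proof.* Take $B=\{m,m-2,\dots\}$, let $H$ be the other colors, and set $y=k(B)\ge k/2$ and $s_j=1$. Alice inserts a randomly labeled point of every holder at each site of a fixed $(y+1)$-set $Y'\subseteq U$.

For any $j\in H$ and $z\in Y'$, Bob can reach the layout $X=\{j\}$, $Y=Y'\setminus\{z\}$, $Z_j=\{z\}$ by insertions alone. By (2), he recovers $a_{j,z}$ with probability at least $1-(1-\rho)k\ge1/2$. Apply Lemma 2.1 to these $\lfloor m/2\rfloor(y+1)$ labels. ∎

Thus the $O(mk)$ stored points of [14] are optimal for exact quotas, for every quota vector. The saving in Theorem 4.1 requires the relaxation.

### 5.3 Range-query setting

We combine the simulation of probes by communication [18] with symmetrization [12, 21].

**The input.** Take the template of Lemma 5.1 and a random layout. All labels are 1, and the query rectangle contains the whole input. Let $\ell=\lfloor y/3\rfloor$. Besides its required points, each color in $X$ independently receives points at $\max(\ell-1,0)$ uniformly random sites of $Y$. There are no other optional points.

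Let $t_j$ be the expected number of probes to memory $j$ plus reported points of color $j$, conditioned on $j\in X$. The expected query cost is at least $\frac12\sum_{j\in H}t_j$.

**Lemma 5.4.** For every $j\in H$, we have $t_j=\Omega((y+1)p_j/w)$.

*Proof.* Assume $p_j>0$. Counting only the reported points gives $t_j\ge p_j$, which settles the case $y<3$.

Otherwise, let $V_A,V_B\subseteq[4\ell-1]$ be Alice's and Bob's sets in the disjointness problem of Section 2. A *trial* proceeds as follows.

1. With public coins, draw $X$ conditioned on $j\in X$, and draw the structure's shared random bits.
2. With public coins, map the following elements into $U$ by a uniform injection: the set $[4\ell-1]$, another $y-3\ell+1$ *padding* elements, and $s(X)-1$ *dummy* elements. There are at most $3k$ elements in all.
3. Assign $s_j-1$ dummy sites to color $j$. Use the remaining dummy sites to form $Z_{j'}$ for the other colors $j'\in X$.
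4. Alice builds memory $j$. Its points are at the images of $V_A$, its dummy sites and its first $k_j-s_j$ private sites.
5. Bob lets $Y$ be the image of $[4\ell-1]\setminus V_B$ together with the padding sites, so $|Y|=y$. He generates all other colors and builds their memories.
6. Bob runs the query, asking Alice for each probe to memory $j$. If a point of color $j$ is reported at the image of an element of $V_B$, he asks whether that element belongs to $V_A$.

Each question and answer uses $O(w)$ bits.

Suppose $V_A\cap V_B=\{e\}$. Then $Z_j$ consists of the image of $e$ and the dummy sites of color $j$. The input has exactly the distribution defined above, conditioned on $j\in X$. Given the input and layout, the image of $e$ is uniform in $Z_j$. Hence a trial finds $e$ with probability at least $p_j$, using $O(wt_j)$ bits in expectation.

Run $\lceil3/p_j\rceil$ independent trials. Stop if the communication would exceed ten times its expectation in the intersecting case. Answer "intersecting" only if a common element has been verified. This protocol never errs on disjoint sets, and errs with probability at most $e^{-3}+1/10$ on intersecting sets. It uses $O(wt_j/p_j)$ bits, and this must be $\Omega(\ell)=\Omega(y+1)$. ∎

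Every $\rho$-fair query also reports at least $\rho k$ points in expectation. Combining this with Lemmas 5.1 and 5.4 gives the last theorem.

**Theorem 5.5.** For every quota vector, every $\beta\ge1$ and every $\rho\in[1/k,1)$, a separable structure that is $\rho$-fair with ratio $1/\beta$ has expected query cost
$$\Omega\!\left(\frac{M_4(\rho)}{w\log k}\right)$$
on some set of $O(k^2)$ points on the line. This holds regardless of preprocessing time, and even if the query is known in advance.

A coreset built color by color can be stored as a separable structure and read in full. For constant $\beta$ and $\rho$ bounded away from zero, Theorem 5.5 therefore shows that such a coreset needs $\tilde\Omega(M_4(\rho))$ points.

## 6 Related work

Moumoulidou, McGregor and Meliou [19] introduced FairDiv. Addanki et al. [2] gave the ball LP, its rounding, and a Euclidean coreset of size $O(\delta^{-d}mk)$. The streaming algorithms of [2, 23] store $O(mk)$ points per distance scale. Kurkure et al. [14] removed the dependence on the number of scales and introduced the range-query problem. Their bounds are the closest to ours. Mahabadi and Trajanovski [16] construct coresets for other fair diversity measures.

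Recent work improves the offline approximation with exact quotas [3, 15, 17]. Mestre, Trinh and Wirth [17] also give a rounding of the ball LP with concentration for large quotas. These results concern solving an instance, whereas ours concern how much of it must be stored or read.

At the level of sites, FairDiv contains bipartite matching with demands. For maximum matching, tight tradeoffs between approximation and resources are known in dynamic streams [5, 9] and in the message-passing model [12]. Our simulations and the subsampling in Lemma 3.4 use ideas from that literature. Those results measure the total size of a matching, whereas fairness requires a guarantee for each color and depends on the whole quota vector.

Giving irrelevant clients their own resources, in order to expose a hidden subset of clients, is also used in lower bounds for load balancing [4, 11]. El Halabi et al. [10] prove streaming lower bounds for fairness constraints combined with a general matroid. We are not aware of earlier upper or lower bounds in terms of $Q$ or $W(\varepsilon)$.

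## 7 Future work

The main remaining question is whether storing several colors together can speed up range queries by a polynomial factor. Theorem 5.5 shows that any such improvement must give up separability. For unrestricted insertion-only algorithms with relaxed quotas, it would be useful to relate $W(\varepsilon)$ to the load-balancing sparsifiers of [4]. Finally, one could ask for the analogue of $W(\varepsilon)$ when small quotas must hold in every run, rather than in expectation.
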